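# Almost Linear Time Evaluation of Hypergeometric Functions of a Matrix Argument in the Subcritical Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a deterministic algorithm that evaluates ${}_1F_1$ and ${}_2F_1$ of an $n\times n$ matrix argument to relative error $\varepsilon$ in $O(n\log(n/\varepsilon))+\exp\big(O(\sqrt{\log(n/\varepsilon)})\big)$ arithmetic operations, for every fixed Jack parameter $\alpha>0$. The parameters must be $O(n)$ and lie inside the range of Euler's integral. The argument must be bounded on its natural scale and stay below an explicit phase transition. There is no transition when $a$ and $c-a$ exceed $n/\alpha$ by a fixed factor. In this regime direct summation can require exponentially many terms. The algorithm rests on a zero-free region whose scaled width is independent of $n$. We prove a similar result for ${}_0F_1$.

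## 1. Introduction

The hypergeometric function of a matrix argument expresses many distributions of multivariate statistics and random matrix theory. For a matrix $X$ with eigenvalues $x_1,\dots,x_n$ it is defined by
$$
{}_pF_q^{(\alpha)}(a_{1:p};b_{1:q};X)=\sum_{k\ge0}F_k,\qquad
F_k=\sum_{\kappa\vdash k,\ \kappa_{n+1}=0}\frac{(a_1)_\kappa\cdots(a_p)_\kappa}{k!\,(b_1)_\kappa\cdots(b_q)_\kappa}\,C^{(\alpha)}_\kappa(X). \tag{1.1}
$$
Here $\theta=1/\alpha$, $(a)_\kappa=\prod_{(i,j)\in\kappa}(a-\theta(i-1)+j-1)$, and the Jack functions are normalized by $\sum_{\kappa\vdash k}C_\kappa(X)=(\operatorname{tr}X)^k$.

Koev and Edelman [14] compute $F_0,\dots,F_m$ in $n\,e^{O(\sqrt m)}$ operations. They saw little remedy for the slow convergence of (1.1), and left open how to choose $m$ and how best to truncate.

For large matrices this is the main obstacle. Consider ${}_1F_1(a;2a;nI)$ with $a=2\theta n$. Euler's integral [11, Ch. 13] and Jensen's inequality show that it is at least $e^{n^2/2}$, whereas $0\le F_k\le n^{2k}/k!$. So the truncation needs $m>n^2/10$ for large $n$, and then it has $e^{\Omega(n)}$ terms.

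We show that in such cases $m=O(\log(n/\varepsilon))$ is enough, provided that one truncates the *logarithm* of the series after a change of variable.

Let $F$ be ${}_1F_1(a;c;\cdot)$ or ${}_2F_1(a,b;c;\cdot)$, the latter continued analytically along rays. For $0\le t\le1$ define the following quantities, where $\ell$ is the scale of the argument:
$$
\begin{array}{llll}
{}_1F_1:& v_i=1,& e_i=tx_i/(\theta n),&\ell=n;\\[2pt]
{}_2F_1:& v_i=1/(1-tx_i),& e_i=(a+b-c-\theta)(v_i-1)/(\theta n),&\ell=1.
\end{array}
$$
Put $\rho=\frac{a+\theta}{\theta n}$ and $\rho'=\frac{c-a+\theta}{\theta n}-1$, and write $\langle\cdot\rangle$ for the average over $i=1,\dots,n$. For $p\in[0,1]^n$ let
$$
\Delta(p)=\big\langle\sqrt{vp(1-p)}\big\rangle+\sqrt{(\rho-\langle p\rangle)(\rho'+\langle p\rangle)},\qquad \mathcal E_t(p)=\langle ep\rangle+\Delta(p)^2 .
$$
Fix $0<\delta<1$ and $K>0$. We call real parameters and a real diagonal argument *admissible* if:

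- **(A)** $a,\ c-a\ge\theta(n-1)+\delta$, and $c\le Kn$;
- **(B)** $|x_i|\le Kn$ for ${}_1F_1$; $\ |b|\le Kn$ and $-K\le x_i\le1-\delta$ for ${}_2F_1$;
- **(C)** for every $t\in[0,1]$, we have $\Delta\ge\delta$ at a maximizer of $\mathcal E_t$.

Euler's integral converges when $a,\,c-a>\theta(n-1)$. Condition (C) says that no phase transition occurs between $0$ and $X$. It holds automatically when $\min(a,c-a)\ge(1+\delta^2)\theta n$, because the second term of $\Delta$ is then at least $\delta$. The constant $K$ is arbitrary, the eigenvalues need no regularity, and $X$ may be indefinite.

**Theorem 1.1.** *There are $\eta,C>0$, depending only on $\alpha,\delta,K$, with the following property. If the parameters and $X^0$ are admissible, then $0<|F(X)|\le e^{Cn^2}$ for all complex $X$ with $\max_i|x_i-x_i^0|\le\eta\ell$.*

**Theorem 1.2.** *Let the parameters and $X^0$ be admissible, let $\max_i|x_i-x_i^0|\le\eta\ell/2$, and let $0<\varepsilon<1/2$. Then Algorithm 4.1, with a suitable $m=O(\log(n/\varepsilon))$, returns $F(X)$ with relative error at most $\varepsilon$. It uses $O(nm)+e^{O(\sqrt m)}$ arithmetic operations and one exponential. The implied constants depend only on $\alpha,\delta,K$.*

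For $\varepsilon=n^{-O(1)}$ the cost is $O(n\log n)$. The output depends on $X$ only through $\operatorname{tr}X,\dots,\operatorname{tr}X^m$. For the third classical function the zero-free region is explicit.

**Theorem 1.3.** *Let $k_0=c-\theta(n-1)-\frac12\ge0$. Then ${}_0F_1(c;\frac14\operatorname{diag}(y_i^2))\ne0$ whenever all $|\operatorname{Im}y_i|\le k_0$. If $k_0\ge\delta n$ and $0\le x_i^0\le Kn^2$, the conclusions of Theorems 1.1 and 1.2 hold for ${}_0F_1$ with $\ell=n^2$.*

Section 2 reviews earlier work, and Section 3 proves the zero-free regions. The algorithm is given in Section 4 and its cost in Section 5. Section 6 treats the largest eigenvalue of a Wishart matrix and shows that (C) cannot be dropped from Theorem 1.1. Section 7 lists open problems.

## 2. Previous Algorithms

Determinantal formulas are available for $\alpha=1$ [12], and Pfaffian formulas for $\alpha=2$ and scalar $X$; see, e.g., [9]. The Laplace approximations of Butler and Wood [8] are fast, but their accuracy cannot be prescribed. The holonomic gradient method [13] integrates a system of $2^n$ equations. Bagyan and Richards [2] bound the error of the plain truncation in high dimension. Maillard and Mourrat [17] compute the limit of $n^{-2}$ times the logarithm of the related spherical integrals. For general $\alpha$ and $X$, we know of no published deterministic method that reaches a prescribed relative error in our regime at a cost subexponential in $n$.

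Truncating a logarithm in a zero-free region is Barvinok's interpolation method [4]. Conformal maps are also used for scalar hypergeometric series [16]. Our contribution is the zero-free region. For $\alpha=1$ and small scaled arguments, such regions are studied by Novak [19].

We borrow several other ideas. The system in Section 3.1 is a case of the Matsuo–Cherednik correspondence [18], and is related to the time-dependent BCS model [24]. Counting excitations above a product state comes from Bogoliubov theory [15]. Recent papers derive spectral gaps and algorithms from Lee–Yang properties [7, 23]. We argue in the other direction, from a gap to the absence of zeros.

## 3. Our Approach

We write $F(X)=G(X,\mathbf 1)$, where $G(X,z)$ is a polynomial in $n$ auxiliary variables. We prove that $G\ne0$ in two situations:

- $X$ is real and all $\operatorname{Re}z_i>0$;
- $X$ is complex and $z$ is near one particular point $z^*$.

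A two-constants argument then joins the two.

Below, $C$ and $\gamma$ denote large and small positive constants that depend only on $\alpha,\delta,K$ and may change from line to line.

### 3.1. A differential system

We identify vectors indexed by subsets $S\subset\{1,\dots,n\}$ with $(\mathbb C^2)^{\otimes n}$, and write $(\cdot,\cdot)$ for the inner product. Let $\sigma_i^+$ insert $i$ and let $\sigma_i^-$ delete it. Put $s_i=\sigma_i^+\sigma_i^-$ and $k=\sum s_i=|S|$.

A *one-body operator* is a sum $\sum Y_i$ in which $Y_i$ acts on the $i$th factor. Its *size* is $\max\|Y_i\|$. Define
$$
U=\sum v_i\sigma_i^++n\rho'+k,\qquad V=\sum\sigma_i^-+n\rho-k,\qquad L(t)=\sum e_is_i+\tfrac1nU(V-1).
$$
Let $\pi$ be the probability vector that depends only on $k$ and satisfies $\pi(k+1)/\pi(k)=(n\rho-1-k)/(n\rho'+k)$.

**Lemma 3.1.** *Assume (A). The equation*
$$
t\,\partial_t\mu=\mathcal A(t)\mu,\qquad \mathcal A=\theta nL-a(c-a+\theta)/\theta, \tag{3.1}
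$$
*has a unique solution holomorphic at $0$ with $\mu_0=\pi$. It satisfies $\sum_S\mu_t(S)=F(tX)$. If $|e_i|+|v_i-1|\le Ct$ on $[0,1]$, then $\|\mu_1\|_1\le e^{Cn^2}$.*

*Proof.* The matrix $\mathcal A(0)$ is the forward generator of a Markov chain. Each possible insertion has rate $a-\theta k$, each deletion has rate $c-a-\theta(n-k)$, and each exchange has rate $\theta$. The chain is irreducible and reversible with respect to $\pi$, so its spectrum is nonpositive.

Hence (3.1) has a unique formal solution, with coefficients rational in $a,b,c$. It converges because $0$ is a regular singular point. The norm bound follows from $\|\mathcal A(t)-\mathcal A(0)\|_1\le Cn^2t$.

By rationality, it suffices to identify the sum for ${}_2F_1$ when $a=\theta N$, $c=\theta M$ and $b=-d$, with integers $N,M-N\ge n$ and $d\ge1$. Pad $x$ with zeros to length $M$, and put $w_i=1-tx_i$.

The binomial formula [21] states that
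$$\frac{C_\lambda(1+x)}{C_\lambda(1^M)}=\sum_\kappa\binom\lambda\kappa \frac{C_\kappa(x)}{C_\kappa(1^M)},$$
with coefficients independent of $M$. For $\lambda=(d^N)$ and $N$ variables, the left side is $\prod(1+x_i)^d={}_1F_0(-d;-x)$. This determines the coefficients. Since $C_\kappa(1^N)/C_\kappa(1^M)=(a)_\kappa/(c)_\kappa$, we get $F(tX)=C_\lambda(w)/C_\lambda(1^M)$.

Let $E$ be the nonsymmetric Jack polynomial of index $(d^N,0^{M-N})$ [3]. It is symmetric in the first $N$ variables and in the last $M-N$. Its permutations $E_S$, $|S|=N$, sum to a nonzero multiple of $C_\lambda$. Its defining eigenvalue equations read
$$
w_i\partial_iE_S=dE_S-\theta\sum_{j\notin S}w_j\frac{E_S-E_{S-i+j}}{w_i-w_j}\quad(i\in S),
$$
$$
w_j\partial_jE_S=\theta\sum_{i\in S}w_j\frac{E_S-E_{S-i+j}}{w_i-w_j}\quad(j\notin S).
$$
As $t\partial_t=\sum(w_i-1)\partial_i$, they give
$$
t\partial_tE_S=b\sum_{i\in S}(v_i-1)E_S+\theta\sum_{i\in S,\,j\notin S}v_i(E_{S-i+j}-E_S).
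$$
The matrix of this system is
$$
\sum_{i\le M}\big(b(v_i-1)-(c-a+\theta)v_i\big)s_i+\theta\Big(\sum_{i\le M}v_i\sigma_i^+\Big)\Big(\sum_{i\le M}\sigma_i^-\Big). \tag{3.2}
$$
Now sum over $S\cap\{n+1,\dots,M\}$. This replaces $\sum_{i>n}\sigma_i^-$ and $\sum_{i>n}s_i$ by $N-k$, and it replaces $\sum_{i>n}\sigma_i^+$ by $n\rho'+k$. The result is (3.1). At $t=0$ all the $E_S$ are equal, and after normalization they project to $\pi$.

The case ${}_1F_1$ follows coefficientwise on replacing $X$ by $X/b$ and letting $b\to\infty$. ∎

We define $G(X,z)=\sum_S\mu_1(S)z^S$, where $z^S=\prod_{i\in S}z_i$.

### 3.2. Real arguments

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use three known facts about multiaffine polynomials.

1. If $\sum\mu(S)z^S$ is stable and $\mu\ge0$, then its symmetric homogenization in $2n$ variables is stable [6, §4.1]. This is the homogeneous multiaffine polynomial of degree $n$ that is symmetric in the $n$ new variables and gives back the original when they equal $1$.
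2. An invertible linear map preserves stability if its value on $\prod(z_i+w_i)$ is stable in $(z,w)$ [5].
3. A quadratic form with nonnegative coefficients and exactly one positive eigenvalue is stable [10].

**Lemma 3.2.** *Assume (A). Let $X$ be real, with all $x_i<1$ in the case ${}_2F_1$. Then $G(X,z)\ne0$ when all $\operatorname{Re}z_i>0$.*

*Proof.* The exponential of a real one-body operator acts by real Möbius substitutions of positive determinant. It therefore preserves stability.

For $s\ge0$, the map $\exp s(\sigma_1^+\sigma_2^-+\sigma_2^+\sigma_1^-)$ sends $(z_1+w_1)(z_2+w_2)$ to
$$z_1z_2+w_1w_2+\cosh s\,(z_1w_2+z_2w_1)+\sinh s\,(z_1w_1+z_2w_2).$$
The eigenvalues of this form are $\frac12(1\pm e^s)$ and $\frac12(-1\pm e^{-s})$, so this map preserves stability too. By positive rescaling of the variables and Trotter's formula, so does the semigroup of (3.2), with any real one-body diagonal term.

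Take $(N,M)=(n,2n)$. By fact 1, the semigroup of $\mathcal A(t)$ for $a=c-a=\theta n$ preserves stable polynomials with nonnegative coefficients.

Changing $a$ and $c$ shifts $U$ and $V$ by scalars, so it changes $\mathcal A(t)$ by a real one-body operator. Apply Trotter's formula to this splitting, starting from a positive vector. The exact solution stays positive, because the off-diagonal entries of $\mathcal A$ are nonnegative. Hence sufficiently fine Trotter iterates stay positive as well. Thus the flow of (3.1) on $[t_0,1]$, and the semigroup of $\mathcal A(0)$, preserve positive stable vectors.

Running the latter from the uniform vector shows that $\pi$ is stable. Starting the former from $\pi$ and letting $t_0\to0$ shows that $G(X,\cdot)$ is stable, by Hurwitz's theorem. Finally, evaluate its homogenization at $\sqrt{-1}\,(z,\mathbf 1)$. ∎

In particular $F(X^0)>0$. By compactness, Theorem 1.1 holds for bounded $n$, so **we assume from now on that $n$ is large**.

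### 3.3. The mean field

In this subsection and the next, the argument is the admissible $X^0$. All estimates are uniform in $t\in[0,1]$.

Let $p^*$ be the maximizer in (C), and put $\mathcal E^*=\mathcal E_t(p^*)$. Define
$$
r=\rho-\langle p^*\rangle,\quad r'=\rho'+\langle p^*\rangle,\quad q_0=\sqrt{rr'},\quad q_i=\sqrt{v_ip_i^*(1-p_i^*)},\quad \Delta=\langle q\rangle+q_0,
$$
$$
Q(p)=\langle ep\rangle+\Delta\Big(\Big\langle\frac{vp(1-p)}q\Big\rangle+\frac{(\rho-\langle p\rangle)(\rho'+\langle p\rangle)}{q_0}\Big).
$$

**Lemma 3.3.** *We have $\gamma\le p_i^*\le1-\gamma$, $\ r,r'\ge\gamma$, $\ |\partial_tp_i^*|\le C$, and*
$$\mathcal E_t(p)\le Q(p)\le\mathcal E^*-\gamma\langle(p-p^*)^2\rangle. \tag{3.3}$$

*Proof.* By (A), $\rho>1$ and $\rho'>0$. Since $\sqrt{p(1-p)}$ has infinite slope at the endpoints, $p^*$ is interior. It satisfies
$$e_i+\Lambda+\Delta v_i(1-2p_i^*)/q_i=0,\qquad\Lambda=\Delta(r-r')/q_0. \tag{3.4}$$
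If $|\Lambda|$ were large, these equations would give $q_0,q_i\le C\Delta/|\Lambda|$, contradicting $\Delta=\langle q\rangle+q_0$. So $|\Lambda|\le C$. Now (3.4) and $\Delta\ge\delta$ keep $p_i^*$ away from $0$ and $1$, and hence $r,r'\ge\gamma$.

The Cauchy–Schwarz inequality gives $\mathcal E_t\le Q$, with equality at $p^*$. Thus $p^*$ is a critical point of the strongly concave quadratic $Q$. This proves (3.3) and the uniqueness of $p^*$.

By the implicit function theorem, $\langle|\partial_tp^*|^2\rangle\le C$. So $\Delta$ and $\Lambda$ have bounded derivatives, and by (3.4) so does each $p_i^*$. ∎

### 3.4. Spectral estimates

Let $D$ be the diagonal matrix with entries $\sqrt{\pi(S)v^S}$, and let $W=\sum\sqrt{v_i}\,\sigma_i^-$. Put $j(k)=\sqrt{(n\rho'+k)(n\rho-1-k)_+}$. Then
$$
H:=D^{-1}LD=\sum e_is_i+\tfrac1n\big[W^TW+W^Tj+jW+(n\rho'+k)(n\rho-1-k)\big]
$$
is symmetric and irreducible, with nonnegative off-diagonal entries. Let $\lambda_0$ be its largest eigenvalue and $\varphi>0$ the corresponding unit eigenvector.

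Define
$$\Omega_i=\big(\sqrt{1-p_i^*},\sqrt{p_i^*}\big)^T,\qquad\Omega=\bigotimes\Omega_i,\qquad\mathcal N=\sum(1-\Omega_i\Omega_i^T).$$
We also write $\|u\|_+^2=(u,(1+\mathcal N)u)$ and $\tilde k=k-n\langle p^*\rangle$.

**Lemma 3.4.** *Let $Y_0,\dots,Y_3$ be Hermitian one-body operators of bounded size, and let $B$ be a bounded real symmetric $3\times3$ matrix. Then the largest eigenvalue of $J=Y_0+\frac1n\sum_{j,l\ge1}B_{jl}Y_jY_l$ is at most*
$$C+\max_{\|u\|=1}\Big(y_0+\tfrac1n\sum B_{jl}y_jy_l\Big),\qquad y_j=(u,Y_ju).$$

*Proof.* We use IMS localization. Take a smooth real $f$ supported in $[-1,1]$ with $\int f^2=1$, and put $f_y=f(Y_1/\sqrt n-y)$. Then $\int f_y^2\,dy=1$. Since $|\hat f|^2$ is even and $\|[Y_1,[Y_1,J]]\|\le Cn$,
$$\int f_yJf_y\,dy=\int|\hat f(s)|^2e^{\mathrm isY_1/\sqrt n}Je^{-\mathrm isY_1/\sqrt n}\,ds=J+O(1).$$
On the range of $f_y$ we have $(Y_1-\sqrt n\,y)^2\le n$. So for some $|\hat y_1|\le Cn$, subtracting $\|B\|(Y_1-\hat y_1)^2/n$ from $J$ lowers its largest eigenvalue by at most $C$.

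Repeat this for $Y_2$ and $Y_3$. The quadratic part of the resulting operator is minus a sum of squares of Hermitian operators. The inequality $(u,Y^2u)\ge(u,Yu)^2$ finishes the proof. ∎

**Lemma 3.5.** $H\le n\mathcal E^*+C-\gamma\mathcal N$.

*Proof.* Put $w=\langle q\rangle$. The bracket in $H$ has quadratic form at most
$$\|Wu+ju\|^2=\frac\Delta w\|Wu\|^2+\frac\Delta{q_0}\|ju\|^2-wq_0\Big\|\frac{Wu}w-\frac{ju}{q_0}\Big\|^2.$$
Also $|j-nq_0|\le C(|\tilde k|+1)$. Hence, for every small $\epsilon>0$,
$$
H\le C+\sum e_is_i+\frac1n\Big[\frac\Delta wW^TW+\frac\Delta{q_0}(n\rho'+k)(n\rho-k)+C\epsilon\tilde k^2-\epsilon(W-nw)^T(W-nw)\Big].
$$
Add $\gamma\mathcal N$ and apply Lemma 3.4 with $W=Y_1+\mathrm iY_2$ and $Y_3=k$. The commutator $[Y_1,Y_2]/n$ contributes $O(1)$.

For a unit vector $u$, put $p_i=(u,s_iu)$, $\omega_i=\sqrt{v_i}(u,\sigma_i^-u)$ and $d_i=v_ip_i(1-p_i)-|\omega_i|^2\ge0$. The quantity to be maximized is $\gamma(u,\mathcal Nu)$ plus $n$ times
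$$
Q(p)+C\epsilon\langle p-p^*\rangle^2-\Delta\Big\langle\frac dq\Big\rangle-\Delta\Big\langle q\Big|\frac\omega q-\frac{\langle\omega\rangle}w\Big|^2\Big\rangle-\epsilon|\langle\omega\rangle-w|^2 .
$$
Fix $\epsilon$ small. By (3.3), this expression is at most $\mathcal E^*-\gamma_1\langle(p-p^*)^2+|\omega-q|^2+d\rangle$ for a constant $\gamma_1>0$. On the other hand,
$$(u,\mathcal Nu)=\sum_i\Big[(p_i-p_i^*)^2+\frac{|\omega_i-q_i|^2+d_i}{v_i}\Big].$$
The lemma follows for small $\gamma$. ∎

Define $z_i^*>0$, and a positive function $\chi(k)$ with maximum $1$, by
$$
(z_i^*)^2=\frac{p_i^*\,r'}{v_i(1-p_i^*)\,r},\qquad \varrho_k^2:=\frac{\chi(k+1)^2}{\chi(k)^2}=\frac{r'}r\cdot\frac{n\rho-1-k}{n\rho'+k}. \tag{3.5}
$$
Then $D(S)(z^*)^S$ is proportional to $\Omega(S)\chi(|S|)$.

Put $h_k=\sqrt{(k+1)(n-k)}$ and $g_0=-\frac12(1/r+1/r')$. For $0\le k<n$,
$$h_k\,\big|\varrho_k^{\pm1}-1\mp g_0\tilde k/n\big|\le C(1+\tilde k^2/n). \tag{3.6}$$
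For $|\tilde k|\le\gamma n$ this is Taylor's formula. Otherwise it follows from $h_k\varrho_k^{\pm1}\le Cn$, which holds because (A) gives $n\rho-1-k\ge\gamma(n-k)$ and $n\rho'+k\ge\gamma(k+1)$.

The function $\chi$ increases for $\tilde k\le-1$ and decreases for $\tilde k\ge0$. By (3.6), therefore, $\chi\ge\gamma$ for $|\tilde k|\le\sqrt n$.

**Lemma 3.6.** *We have $\|\varphi\|_+\le C$ and $(\Omega\chi,\varphi)\ge\gamma$. For $u\perp\varphi$ we have $(u,(\lambda_0-H)u)\ge\gamma\|u\|_+^2$.*

*Proof.* Let $\nu=\Omega^2$, a product measure, and let $\hat H=H-n\mathcal E^*$. Write $\Omega^{-1}\hat H\Omega=\mathcal L+\varpi$, where $\mathcal L$ is a $\nu$-reversible Markov generator and $\varpi=\hat H\Omega/\Omega$.

The window $|\tilde k|\le\gamma n$ has $\nu$-measure $1-O(e^{-\gamma n})$. Outside it, $|\varpi|\le Cn$. Inside it,
$$
\frac\varpi n=\langle es\rangle+\Big(\Big\langle\frac{qs}{p^*}\Big\rangle+\hat q\Big)\Big(\Big\langle\frac{q(1-s)}{1-p^*}\Big\rangle+\hat q\Big)-\mathcal E^*+O(1/n),
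$$
where $\hat q=\sqrt{(\rho-\langle s\rangle)(\rho'+\langle s\rangle)}$. By (3.4), the main term and its gradient vanish at $s=p^*$. Its nonlinear part depends on three averages, each of variance $O(1/n)$. Hence $\mathbb E_\nu|\varpi|\le C$.

In particular $\lambda_0\ge(\Omega,H\Omega)\ge n\mathcal E^*-C$. Lemma 3.5 then gives $|\lambda_0-n\mathcal E^*|\le C$ and $\|\varphi\|_+\le C$.

Call a vector $u\ge0$ *$\epsilon$-large* if $u/\Omega\ge\epsilon$ on a set of $\nu$-measure at least $\epsilon$. We need two claims.

*Claim 1. If $u\ge0$, $\|u\|\ge\gamma$ and $\|u\|_+\le C$, then $u$ is $\epsilon$-large for a constant $\epsilon>0$.*

By Jensen's inequality, $(u,e^{-\mathcal N}u)$ is bounded below. By hypercontractivity on the biased cube [20, Ch. 10], it is at most $\|u/\Omega\|_{L^s(\nu)}^2$ for a constant $s<2$. Since the $L^2(\nu)$ norm is bounded, Hölder's inequality gives the claim.

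*Claim 2. If $u,u'$ are $\epsilon$-large, then $(u',e^{T\hat H}u)\ge\epsilon'$ for large $n$, with $T$ and $\epsilon'>0$ depending on $\epsilon$ but not on $n$.*

Let $A,A'$ be the two sets. Inside the window, every single-site flip of $\mathcal L$ has rate at least $\gamma$. Increase $j$ outside the window so that this holds everywhere. The modified chain is $\nu$-reversible and has spectral gap at least $\gamma$, by comparison with independent flips. So for a large constant $T$, its stationary path starts in $A'$ and ends in $A$ with probability at least $\epsilon^2/2$.

The total jump rate is $O(n)$, so the two chains can be coupled to agree on $[0,T]$ with probability $1-O(nTe^{-\gamma n})$. By Markov's inequality, $\int_0^T|\varpi|\le CT/\epsilon^2$ outside an event of probability $\epsilon^2/8$. The Feynman–Kac formula proves the claim.

Applying Claim 2 with $u=\varphi$ shows that every $\epsilon$-large vector has overlap with $\varphi$ bounded below. This applies to $\Omega\chi$, by Chebyshev's inequality.

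Now let $\psi=\psi_+-\psi_-$ be a unit eigenvector for the second eigenvalue $\lambda_1$, and suppose that $\lambda_1\ge\lambda_0-1$. Then $\|\psi\|_+\le C$. The same bound holds for $|\psi|$ and $\psi_\pm$, because $\mathcal N$ defines a Dirichlet form. Hence $(|\psi|,\varphi)\ge\gamma$. Since $\psi\perp\varphi$, it follows that $\|\psi_\pm\|\ge\gamma/2$. The two claims now give
$$
e^{T(\lambda_1-n\mathcal E^*)}=(|\psi|,e^{T\hat H}|\psi|)-4(\psi_+,e^{T\hat H}\psi_-)\le e^{T(\lambda_0-n\mathcal E^*)}-\gamma .
$$
So $\lambda_0-\lambda_1\ge\gamma$. Together with Lemma 3.5 this gives the last assertion. ∎

Call a one-body operator $Y$ *centered* if all $\Omega_i^TY_i\Omega_i=0$, and write $Y^\chi=\chi^{-1}Y\chi$.

**Lemma 3.7.** *Let $Y$ be centered and of size at most $1$.*

*(a) $\|Y^\chi u\|+\|(Y^\chi)^*u\|\le C\sqrt n\,\|u\|_+$.*

*(b) If $Y=\sum d_i(1-\Omega_i\Omega_i^T)$, then $|(u',Y^\chi u)|\le C\|u'\|_+\|u\|_+$.*

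*Proof.* Let $b_i=\Omega_i(\Omega_i^\perp)^T$, so that $\mathcal N=\sum b_i^Tb_i$. Each $Y_i$ is a bounded combination of $b_i$, $b_i^T$ and $b_i^Tb_i$.

For $Y$ itself, (b) is clear. Part (a) follows from the Cauchy–Schwarz inequality for $B=\sum c_ib_i$, from $\|[B,B^*]\|\le Cn$, and from $\mathcal N^2\le n\mathcal N$. In particular $\|\tilde ku\|\le C\sqrt n\|u\|_+$.

Let $Y^\pm$ be the parts of $Y$ that change $k$ by $\pm1$. Between levels $k$ and $k+1$ they have norm at most $h_k$. Moreover
$$Y^\chi-Y=Y^+(\varrho_k^{-1}-1)+(\varrho_k-1)Y^-.$$
By (3.6), $h_k|\varrho_k^{\pm1}-1|\le C(1+|\tilde k|)$. This proves (a).

For (b), replace $\varrho_k^{\pm1}-1$ by $\pm g_0\tilde k/n$. By (3.6) the error satisfies the required bound. What remains is $\frac{g_0}n\big((Y^--Y^+)\tilde k-Y^-\big)$. Here $\|Y^-\|\le n$, and $Y^--Y^+$ is antisymmetric, hence centered. So this term satisfies the bound too. ∎

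### 3.5. Complex arguments

Now let $\max|x_i-x_i^0|\le\eta\ell$. The symbols $e,v,L,\mu$ refer to $X$, while $H,D,\varphi$ and starred quantities still refer to $X^0$. We use the time $\tau=\theta n\log t\le0$, and dots denote $\tau$-derivatives. Up to a scalar term, (3.1) becomes $\dot\mu=L\mu$.

Passing from $X^0$ to $X$ changes $L$ by an operator of norm about $\eta n$, while the gap is only of order $1$. We remove the large part of this change by following a complex solution of the mean-field equations.

Put $z_i=e^{\zeta_i}$ and
$$\bar U=\rho'+\langle p+vz(1-p)\rangle,\qquad\bar V=\rho+\langle p/z-p\rangle,\qquad\mathfrak h=\sum e_ip_i+n\bar U\bar V.$$
Hamilton's equations $\dot p=\partial_\zeta\mathfrak h$, $\dot\zeta=-\partial_p\mathfrak h$ are
$$
\dot p_i=\bar Vv_iz_i(1-p_i)-\bar Up_i/z_i,\qquad
\dot\zeta_i=-e_i-\bar V(1-v_iz_i)-\bar U(1/z_i-1). \tag{3.7}
$$
For real data, the Cauchy–Schwarz inequality gives $\min_\zeta\mathfrak h=n\mathcal E_t(p)$. The minimizer $\zeta(p)$ is given by the first formula of (3.5), with $p$ in place of $p^*$ throughout. Thus $(p^*,\zeta^*)$ is an equilibrium of (3.7) for $X^0$ at frozen $t$.

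**Lemma 3.8.** *Let $\eta$ be small. Prescribe complex values $\zeta_i(0)$ within $\eta$ of $\zeta_i^*(0)$. Then (3.7) has a solution on $(-\infty,0]$ whose coordinates differ from those of $(p^*,\zeta^*)$ by at most $C(\eta+1/n)$. The difference tends to $0$ as $\tau\to-\infty$.*

*Proof.* Put $\xi=p-p^*$ and $y=\zeta-\zeta^*$. At the real equilibrium, let $B_1=\partial_\zeta^2\mathfrak h$, $B_2=-n\,\partial_p^2\mathcal E_t$ and $\Gamma=\partial_p\zeta(p)$. These matrices have bounded norm.

We have $B_2\ge\gamma$ by (3.3). We have $B_1\ge\gamma$ because $n\bar U\bar V$ is a positive combination of exponentials of linear forms in $\zeta$, and it includes $r\sum v_i(1-p_i^*)e^{\zeta_i}$. Finally,
$$\Gamma_{ij}=\frac{\delta_{ij}}{2p_i^*(1-p_i^*)}+\frac1{2n}\Big(\frac1r+\frac1{r'}\Big),$$
so $\Gamma\ge2$ and $\|\dot\Gamma\|\le C/n$.

With $\Pi=y-\Gamma\xi$, the linearized equations with sources $f,g$ are
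$$\dot\xi=B_1\Pi+f,\qquad\dot y=B_2\xi+\Gamma B_1\Pi+g.$$
Their coefficients are real, so it suffices to treat real solutions. Since $\dot\Pi=B_2\xi+g-\Gamma f-\dot\Gamma\xi$,
$$\frac d{d\tau}\langle\xi\Pi\rangle\ge\gamma\langle\xi^2+y^2\rangle-C\langle f^2+g^2\rangle,\qquad\langle\xi\Pi\rangle(0)\le C\langle y(0)^2\rangle .$$
Work first on $[\tau_0,0]$ with $\xi(\tau_0)=0$. Multiply by $e^{-\gamma_1|\tau-\sigma|}$, with $\gamma_1$ small, and integrate by parts. This gives
$$
\int e^{-\gamma_1|\tau-\sigma|}\langle\xi^2+y^2\rangle\,d\tau\le C\int e^{-\gamma_1|\tau-\sigma|}\langle f^2+g^2\rangle\,d\tau+Ce^{\gamma_1\sigma}\langle y(0)^2\rangle .
$$
By (3.7), the individual coordinates obey
$$\dot y_i=a_iy_i+g_i+O\big(\langle\xi^2+y^2\rangle^{1/2}\big),\qquad\dot\xi_i=-a_i\xi_i+f_i+O\big(|y_i|+\langle\xi^2+y^2\rangle^{1/2}\big),$$
where $a_i\ge\gamma$ is the equilibrium value of $\bar Vv_iz_i+\bar U/z_i$. Integrate the first equation backward and the second forward. For a small constant $\gamma_2$ we obtain
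$$
\|(\xi,y)(\sigma)\|_\infty\le C\sup_\tau e^{-\gamma_2|\tau-\sigma|}\|(f,g)(\tau)\|_\infty+Ce^{\gamma_2\sigma}\|y(0)\|_\infty. \tag{3.8}
$$
This gives uniqueness, hence existence, for the linear problem on $[\tau_0,0]$. Letting $\tau_0\to-\infty$ along a subsequence gives a solution on the half-line that satisfies (3.8). The same estimate shows that it is the only bounded one. So the solution operator is bounded on continuous functions vanishing at $-\infty$.

In the full equations, the source at $\xi=y=0$ is $O((\eta+1/n)t)$. On a ball of radius $C(\eta+1/n)$, the remaining terms have Lipschitz constant $O(\eta+1/n)$ in the supremum norm. The contraction principle completes the proof. ∎

**Lemma 3.9.** *For small $\eta$, we have $G(X,z)\ne0$ whenever $|\log z_i-\zeta_i^*(0)|\le\eta$ for all $i$.*

*Proof.* Take the solution from Lemma 3.8 that ends at $z$. Put $P=\bigotimes P_i$, where
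$$P_i=\begin{pmatrix}1-p_i&-1\\p_i/z_i&1/z_i\end{pmatrix},\qquad P_i^{-1}=\begin{pmatrix}1&z_i\\-p_i&z_i(1-p_i)\end{pmatrix}.$$
Then $P^{-1}UP=n\bar U+U^\circ$ and $P^{-1}VP=n\bar V+V^\circ$. Here $U^\circ,V^\circ$ are one-body operators whose summands have zero upper left entry.

Let $A_i=e_is_i+\bar V(v_i\sigma_i^++s_i)+\bar U(\sigma_i^--s_i)$. Multiplying out shows that (3.7) is equivalent to $P_i^{-1}A_iP_i-P_i^{-1}\dot P_i$ being diagonal for every $i$. Hence
$$P^{-1}LP-P^{-1}\dot P=\text{scalar}+\sum d_is_i+\tfrac1nU^\circ V^\circ-\tfrac1nU^\circ. \tag{3.9}$$
Define $P^*$ in the same way from $(p^*,z^*)$, and put $R=D^{-1}P^*$. Since $(p^*,\zeta^*)$ is an equilibrium, $R^{-1}HR$ also has the form of the right side of (3.9). The two sets of coefficients differ by $O(\eta+1/n)$, because the frames do and because $\dot P_i=O(\eta+1/n)$ by (3.7).

By (3.5), $R$ is a multiple of $\chi^{-1}\bigotimes R_i$, where $R_i$ has columns $\Omega_i$ and $\Omega_i^\perp/\sqrt{p_i^*(1-p_i^*)}$. So conjugation by $R$ takes $U^\circ$ and $V^\circ$ to operators as in Lemma 3.7(a). It takes $\sum d_is_i$ to an operator as in Lemma 3.7(b). Also, $\dot RR^{-1}$ is a scalar plus $Y^\chi$, with $Y$ centered and of size $O(1/n)$.

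Let $u$ be $RP^{-1}\mu$, multiplied by a nonvanishing scalar function that absorbs the scalar terms. We have shown that
$$
\dot u=(H-\lambda_0+Z)u,\qquad|(u',Zu)|\le\omega\|u'\|_+\|u\|_+,\qquad\omega=C(\eta+n^{-1/2}).
$$

Next we bound $\dot\varphi$. The operator $nD\dot HD^{-1}$ consists of a one-body operator and $1/n$ times boundedly many products of two one-body operators, all of bounded size. Write each as a scalar plus a centered part. Lemma 3.7(a) then bounds the form of $\dot H$, up to a scalar, by $Cn^{-1/2}\|u'\|_+\|u\|_+$. Since $\dot\varphi\perp\varphi$ and $(\dot\varphi,(\lambda_0-H)\dot\varphi)=(\dot\varphi,\dot H\varphi)$, Lemma 3.6 gives $\|\dot\varphi\|_+\le Cn^{-1/2}$.

Write $u=\beta\varphi+u_\perp$. Then
$$
\Big|\frac d{d\tau}|\beta|^2\Big|\le C\omega\big(|\beta|^2+\|u_\perp\|_+^2\big),\qquad
\frac d{d\tau}\|u\|^2\le-\gamma\|u_\perp\|_+^2+C\omega\big(|\beta|^2+\|u_\perp\|_+^2\big).
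$$
Let $2\epsilon$ be the lower bound for $(\Omega\chi,\varphi)$ in Lemma 3.6, and take $\omega\ll\epsilon^2$. Then $\|u_\perp\|^2-\epsilon^2|\beta|^2$ has negative derivative wherever it vanishes.

As $\tau\to-\infty$, both $RP^{-1}\mu$ and $\varphi$ tend to $\sqrt\pi$. So this quantity is negative initially, and it is still negative at $\tau=0$.

The first rows of $P^{-1}$ and $(P^*)^{-1}$ are $(z^S)_S$ and $((z^*)^S)_S$. Hence $G(X,z)$ is a nonzero multiple of $\sum_S(z^*)^SD(S)u(S)$, and so of $(\Omega\chi,u)$. Since $\|\Omega\chi\|\le1$, we have $|(\Omega\chi,u)|\ge2\epsilon|\beta|-\|u_\perp\|>0$. ∎

*Proof of Theorem 1.1.* The upper bound is in Lemma 3.1. For nonvanishing we use Bernstein's argument on separate analyticity.

Let $\eta$ be as in Lemma 3.9. Take real diagonal matrices $X^1,Y$ with $|x_i^1-x_i^0|\le\eta\ell/2$ and $|y_i|\le\eta\ell/2$. For $|s|<1$ put
$$g_s(\lambda)=G\big(X^1+sY,\ (1-\lambda)z^*+\lambda\mathbf 1\big),$$
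where $z^*$ is taken at $t=1$. This is a polynomial in $\lambda$ of degree at most $n$.

By Lemma 3.9 it has no zero in a fixed disc about $0$. For real $s$, Lemma 3.2 shows that it has none in a fixed strip $-2\gamma<\operatorname{Re}\lambda<1+2\gamma$.

Let $\psi$ map the unit disc conformally onto $-\gamma<\operatorname{Re}\lambda<1+\gamma$, with $\psi(0)=0$, and let $\psi(w_1)=1$. Expand
$$\frac{g_s'(\psi(w))}{n\,g_s(\psi(w))}=\sum_jc_j(s)w^j.$$
The left side is bounded by the reciprocal of the distance from $\psi(w)$ to the zeros of $g_s$. Therefore the holomorphic functions $c_j$ satisfy $|c_j(s)|\le C^{j+1}$ for $|s|<1$, and $|c_j(s)|\le C$ for real $s$.

The two-constants theorem, applied in each half-disc, gives $|c_j(s)|\le Ce^{Cj|s|}$. So for $|s|\le\gamma$ the series converges in a disc containing $w_1$. Thus $g_s'/g_s$ has no pole at $1$, that is, $F(X^1+sY)\ne0$. Taking $s=\mathrm i\gamma$ proves the theorem with a smaller $\eta$. ∎

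### 3.6. The function ${}_0F_1$

*Proof of Theorem 1.3.* Let $E$ be the Dunkl kernel of type $B_n$, with multiplicity $k_0$ on the short roots and $\theta$ on the long roots. For $w\in\{\pm1\}^n$ put $\Psi_t(w)=E(ty,w)$. The average of $\Psi_1$ is the function in the theorem [22, Prop. 4.5].

Let $\phi_i$ change the sign of $w_i$. Multiplying the $i$th eigenvalue equation of $E$ by $ty_i$ and summing gives
$$t\partial_t\Psi=\sum_i\big(ty_iw_i+k_0(\phi_i-1)\big)\Psi+\theta\sum_{i<j}(\phi_i\phi_j-1)\Psi,\qquad\Psi_0=1.$$
Extend $\Psi$ to a multiaffine polynomial, so that its average is $\Psi(0)$. We check that each term preserves nonvanishing in the open unit polydisc.

The $i$th single-site term acts as $ty_iw_i+(ty_i-2k_0w_i-ty_iw_i^2)\partial_i$. On $|w_i|=1$ the outward component of this vector field is $2t\operatorname{Im}y_i\operatorname{Im}w_i-2k_0\le0$. So its flow maps the disc into itself.

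The exponential of a pair term is the coefficientwise product with
$$\big(1+\epsilon(w_i+w_j)+w_iw_j\big)\prod_{l\ne i,j}(1+w_l),\qquad0<\epsilon\le1.$$
This polynomial has no zero in the open polydisc. By Asano contraction [1], coefficientwise products of such polynomials have none.

Trotter's formula and Hurwitz's theorem now give $\Psi_1(0)\ne0$, as in Lemma 3.2. The maximum principle for the system gives $|\Psi_1(0)|\le e^{\sum|y_i|}$.

Finally, let $k_0\ge\delta n$ and $0\le x_i^0\le Kn^2$. If $|x_i-x_i^0|\le\delta^2n^2/4$, then $y_i=2\sqrt{x_i}$ satisfies $|\operatorname{Im}y_i|\le\delta n$ and $|y_i|\le Cn$. This is the conclusion of Theorem 1.1, which is all that Sections 4 and 5 use. ∎

## 4. An Algorithm for Efficient Evaluation

**Algorithm 4.1.** The inputs are $\alpha$, the parameters, the eigenvalues $x_{1:n}$, a degree $m$, and a constant $h>0$. Put $w_0=1-e^{-1/h}$.

1. Compute $\operatorname{tr}X^j$ for $j=1,\dots,m$.
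2. From these, compute $F_0,\dots,F_m$ in (1.1).
3. Compute $g_1,\dots,g_m$ from
$$\log\sum_{k=0}^mF_k\,\big(-h\log(1-w)\big)^k=\sum_{k=1}^mg_kw^k+O(w^{m+1}).$$
4. Return $\exp\sum_{k=1}^mg_kw_0^k$.

**Lemma 4.2.** *Under the hypotheses of Theorem 1.2, there is a constant $h$ such that*
$$\Big|\log F(X)-\sum_{k\le m}g_kw_0^k\Big|\le Cn^2e^{-\gamma m}.$$

*Proof.* If $X^0$ is admissible, so is $tX^0$ for $0\le t\le1$. By Theorem 1.1, for small $h$ the function $f(t)=\log F(tX)$ is holomorphic within distance $2h$ of $[0,1]$. There it satisfies $f(0)=0$ and $\operatorname{Re}f\le Cn^2$.

The map $w\mapsto-h\log(1-w)$ sends the disc $|w|\le R_0=(1+w_0)/2$ into this region, and it sends $w_0$ to $1$. The $g_k$ are the first Taylor coefficients of the composition. Carathéodory's inequality bounds the $k$th coefficient by $2Cn^2R_0^{-k}$. Summing the tail proves the lemma. ∎

Thus $m=\lceil C\log(n/\varepsilon)\rceil$ gives relative error at most $\varepsilon$. This $m$ is fixed in advance, so no test for convergence is needed.

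## 5. Complexity Analysis

Step 1 costs $O(nm)$ operations, and step 3 costs $O(m^3)$.

For step 2, expand the Jack functions of degree at most $m$ in power sums. The coefficients do not depend on $n$. They are obtained by Gram–Schmidt orthogonalization of the monomial symmetric functions in the Jack inner product, which is diagonal in the power sums. The cost is polynomial in the number of partitions of size at most $m$, hence $e^{O(\sqrt m)}$. This proves Theorem 1.2. ∎

Steps 1 and 2 can also be replaced by the algorithm of [14], with the terms accumulated by degree. The total cost is then $n\,e^{O(\sqrt m)}=n^{1+o(1)}\varepsilon^{-o(1)}$.

As in [14], we count arithmetic operations. Step 3 involves cancellation and calls for exact or extended-precision arithmetic. For rational inputs, steps 1–3 use only rational numbers.

## 6. Eigenvalue Statistics

Consider the $n\times n$ $\beta$-Laguerre matrix with $\alpha=2/\beta$ and parameter $a=\varrho\theta n$, where $\varrho\ge1$ is fixed. Its largest eigenvalue satisfies [14, §6.2]
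$$P(\lambda_{\max}<x)=c_n\,x^{an}\,{}_1F_1\big(a;\,a+\theta(n-1)+1;\,-\tfrac x2I\big), \tag{6.1}$$
where $c_n$ is explicit. Put $x=\beta n\xi$. The edge of the spectrum is at $\xi_+=(1+\sqrt\varrho)^2$.

**Proposition 6.1.** *If $\xi_1<\xi_+$, the data in (6.1) are admissible for $0\le\xi\le\xi_1$, with $\delta,K$ independent of $n$. If $\xi_1>\xi_+$, every fixed complex neighborhood of $[0,\xi_1]$ contains a zero of the ${}_1F_1$ in (6.1) for all large $n$.*

*Proof.* Conditions (A) and (B) are clear. Since $e_i=-t\xi\le0$, we have $\Delta^2\ge\max\mathcal E_t$ at the maximizer. Testing with equal coordinates $p_i=p$ gives
$$\max\mathcal E_t\ge p\big[(\sqrt{1-p}+\sqrt{\varrho-p})^2-\xi_1\big].$$
For $\xi_1<\xi_+$ and a small fixed $p$, this is a positive constant. So (C) holds.

Now let $\xi_1>\xi_+$, and suppose that a neighborhood of $[0,\xi_1]$ is zero-free for infinitely many $n$. We may take it to be convex and bounded. By Lemma 3.1, the functions $n^{-2}\log F$ have real parts bounded above, and they vanish at $0$. A subsequence therefore converges to a holomorphic function $f$.

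The Laguerre matrix is $BB^T$ with $B$ bidiagonal. Bounding $\|B\|$ by the sum of the largest entries of its two diagonals shows that $P(\lambda_{\max}<\beta n\xi)\to1$ for $\xi>\xi_+$. By (6.1), $f'(\xi)=-\varrho\theta/\xi$ on $(\xi_+,\xi_1)$. This contradicts holomorphy at $0$. ∎

So Algorithm 4.1 computes the left tail of $\lambda_{\max}$ to small relative error, up to any fixed fraction of the edge. In this example condition (C) locates the threshold for zero-freeness exactly.

The same test applies to a real Wishart matrix with $\varrho n$ degrees of freedom and covariance eigenvalues $\sigma_i$ bounded below. Take $p_i=pw_i^2$ with $w\in[0,1]^n$ and $p$ small. Then the data are admissible whenever $x=O(n)$ and
$$\big(\langle w\rangle+\sqrt{\varrho\langle w^2\rangle}\big)^2-\frac xn\langle w^2/\sigma\rangle$$
is at least a positive constant for some $w$.

## 7. Conclusions and Open Problems

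For admissible data and every $\alpha>0$, the first $O(\log(n/\varepsilon))$ degrees of the series determine its value to relative error $\varepsilon$, even when direct summation needs degrees of order $n^2$.

We have not computed the constants, which may be large, and we report no numerical experiments. An explicit width in Theorem 1.1, like that in Theorem 1.3, would give a practical choice of $h$ and $m$.

Proposition 6.1 shows that our continuation cannot cross a phase transition, so the Tracy–Widom window needs another idea. Our results also leave open ${}_1F_1$ and ${}_2F_1$ outside the Euler range, higher ${}_pF_q$, and functions of two matrix arguments.
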